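# When Does Farthest-First Beat Random Selection? An Exact Law for Rank Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Farthest-first traversal (FAFI) is used to choose a few datasets whose mean model ranks should match those of a large benchmark. Its known guarantees rest on coverage. They do not say whether these mean ranks are more accurate than those of a random subset.

We answer this question for $n$ isotropic datasets in dimension $p\gg\log n$, a budget $k$ polynomial in $n$, and Gaussian process scores. Relative to random sampling, FAFI asymptotically divides the squared error in spherical harmonic degree $j$ by
$$1+2\log(n/k)\,(2\log k/p)^{j/2}.$$
This gives the exact asymptotic rank error for every isotropic kernel that is valid in all dimensions. The advantage disappears for $p\gg\log^3 n$. Below that scale it grows in steps, at $p\asymp(\log n)^{1+2/j}$, and for noiseless scores it becomes unbounded. The advantage in coverage, by contrast, is never worth more than a constant factor in the budget.

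## 1 Introduction

Models are commonly compared by averaging their ranks over many datasets. Gusev and Zaytsev [1] study how to reproduce this average from a small subset, chosen from dataset features alone. In their experiments, cosine farthest-first selection often beats random sampling. They support this with bounds based on the covering radius.

Two issues remain. First, those bounds concern a Gaussian process predictor, whereas the benchmark reports an unweighted mean of ranks. Second, they decay like $k^{-1/p}$, so they give no information once $p\gg\log k$. In that regime every dataset is nearly orthogonal to all the others.

This leads to our question: **when coverage is out of reach, does farthest-first still preserve mean ranks better than random sampling, and by how much?**

We make three contributions.

- **An exact variance law for farthest-first.** We compute the imbalance of the selected set in every fixed harmonic degree, simultaneously for all starting points.
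- **A critical dimension for rank preservation.** We obtain the ratio of the FAFI and random rank errors, including its profile across each transition.
- **A separation of balance from coverage.** The covering advantage stays bounded, while the ranking advantage ranges from none to unbounded.

## 2 Related Work

Recent theory for benchmark reduction treats random subsets and selection guided by probe models [2], selection from estimated score correlations [3], and worst-case representation of known rankings [4]. The selectors in these works use model results. We follow [1], where the selector sees only features.

Farthest-first approximates the optimal covering radius within a factor of two [5], and its mesh ratio is optimal among nested designs [6]. These properties do not control unweighted averages: greedy packing sequences can even fail to be equidistributed [7]. Discrepancy bounds exist for greedy *energy* minimization [8], which is a different rule. We know of no earlier asymptotic formula for the variance of farthest-first averages.

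Our imbalance statistic is a spherical version of the structure factor. For random sequential packing it has been computed numerically, and exactly for the "ghost" variant [9]. Harmonic expansions also describe variance reduction by repulsive designs on the sphere [10]. FAFI has no comparably explicit joint law, and it reuses one pool at a changing radius.

Several ideas in the proof are borrowed. Random caps were shown to sample large sets accurately in [11, 12], and [12] applies this inside a martingale. We use Wald's stopped exponential martingale [13], and we track a greedy process in the spirit of [14]. The limiting dynamics resemble an elephant random walk with negative memory [15]. The covariance of Gaussian ranks is classical [16].

## 3 Problem Definition

**Benchmark setting.** The pool $\mathcal D$ consists of $n$ independent uniform points on the unit sphere of $\mathbb R^p$. These are the directions of isotropic Gaussian features. Fix $\gamma\in(0,1/2)$ and let $n\to\infty$ with
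$$n^\gamma\le k\le n^{1-\gamma},\qquad p/\log n\to\infty .\tag{1}$$

As in the theory of [1], the scores of $M\ge2$ models are independent centered Gaussian processes. Their covariance is $\kappa(\langle x,y\rangle)+\sigma^2\mathbf 1[x=y]$. Here $\kappa$ is a nonconstant power series with nonnegative coefficients and $\kappa(1)=1$. These are the normalized, nonconstant, continuous isotropic kernels valid on all spheres [17]. We keep $M$, $\kappa$ and $\sigma\ge0$ fixed.

**Model ranking.** Let $r_x(m)$ be the rank of model $m$ on dataset $x$, and let $R_{\mathcal S}(m)$ be its average over $x\in\mathcal S$.

**Rank preservation.** The error of a subset, averaged over the scores, is
$$\operatorname{Err}(\mathcal S)=\mathbb E\,\frac1M\sum_m\big(R_{\mathcal S}(m)-R_{\mathcal D}(m)\big)^2 .$$

## 4 Dataset selection strategies

**Random sampling.** Let $\operatorname{Err}_{\rm rand}$ be the average of $\operatorname{Err}$ over all $k$-subsets of $\mathcal D$.

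**Greedy farthest-first selection.** Start from any dataset. Repeatedly add the dataset whose largest inner product with the selected ones is smallest, until $k$ are selected. Call the result $\mathcal S_k$. Our statements hold for all starts at once, so they cover the starting rule of [1].

### 4.1 When farthest-first helps

Let $P_j$ be the Gegenbauer polynomial of degree $j$ for this sphere, with $P_j(1)=1$. The *imbalance* of a $k$-subset in degree $j$ is
$$Q_j(\mathcal S)=\frac1k\sum_{x,y\in\mathcal S}P_j(\langle x,y\rangle).$$
For example, $Q_1$ is $k$ times the squared norm of the centroid. Independent points have $\mathbb EQ_j=1$ for all $j\geq1$. Put
$$c_j=\log(n/k)\left(\frac{2\log k}{p}\right)^{j/2}.$$

**Theorem 1 (Imbalance of FAFI).** *Assume (1). With probability $1-o(1)$, uniformly over the start, $\sup_{j\ge1}Q_j(\mathcal S_k)\le1+o(1)$, and for each fixed $j\ge1$,*
$$Q_j(\mathcal S_k)=\frac1{1+2c_j}+o(1).$$

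To pass to ranks, set $\rho(z)=\kappa(z)/(1+\sigma^2)$ and expand
$$\Gamma(z)=\frac{6}{\pi(M+1)}\Big[\arcsin\rho(z)+(M-2)\arcsin\frac{\rho(z)}2\Big]=\sum_{j\ge0}\Gamma_jz^j .\tag{2}$$
The weights $a_j=\Gamma_j/(1-\Gamma_0)$, $j\ge1$, are nonnegative. Their sum is at most one, with equality when $\sigma=0$.

**Theorem 2 (Exact ranking error).** *Assume (1). With probability $1-o(1)$, uniformly over the start,*
$$\operatorname{Err}_{\rm rand}=(1-\Gamma_0+o(1))\frac{M^2-1}{12k},\qquad
\frac{\operatorname{Err}(\mathcal S_k)}{\operatorname{Err}_{\rm rand}}=1-\sum_{j\ge1}a_j\frac{2c_j}{1+2c_j}+o(1).$$

**Proposition 3 (Coverage).** *Assume (1). With probability $1-o(1)$, the covering radius of $\mathcal S_k$ in $\mathcal D$ is the radius of a cap of relative volume $(1+o(1))\log(n/k)/k$. A random subset of size $\lceil3k/\gamma\rceil$ has a smaller covering radius with probability $1-o(1)$.*

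**Theoretical results summary.** Informally, after $t$ selections the next dataset must avoid about $\log(n/t)$ expected conflicts with earlier ones. A small surplus of selected points in some direction is therefore penalized with this amplification. The accumulated degree-$j$ surplus $X$ behaves like a solution of $dX=-(c_j/t)X\,dt+\text{noise}$, whose variance is $t/(1+2c_j)$. The proof in Appendix A shows that FAFI reaches this linear regime, and accounts for its reuse of the pool.

## 5 Results

**Critical dimensions.** By (1), $c_j\asymp(\log n)^{1+j/2}p^{-j/2}$. Theorem 2 therefore has the following consequences.

- If $p\gg\log^3n$, the error ratio tends to one. This holds even for noiseless scores that are linear in the features.
- If $p=(\log n)^\beta$ with $\beta>1$, FAFI removes the error in degrees $j<2/(\beta-1)$ and leaves degrees $j>2/(\beta-1)$ unchanged.
- If $\log n\ll p\le(\log n)^{1+o(1)}$ and $\sigma=0$, the ratio tends to zero.

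**Cosine specialization.** For $\kappa(z)=z$ and $\sigma=0$, the even weights vanish, and
$$a_1=\frac{3M}{\pi(M+1)},\qquad a_3=\frac{M+6}{8\pi(M+1)} .$$
For $M=35$, the number of time series models in [1], the limits are:

| Dimension $p=(\log n)^\beta$ | Limiting error ratio |
|---|---|
| $\beta>3$ | $1$ |
| $5/3<\beta<3$ | $1-a_1\approx0.072$ |
| $7/5<\beta<5/3$ | $1-a_1-a_3\approx0.026$ |

## 6 Conclusions and discussion

In this model, farthest-first helps by balancing low-degree functions of the features. Proposition 3 shows that the covering radius does not account for the size of the gain. The synthetic experiment in [1] shows that a weakly informative representation removes the advantage. Theorem 2 gives a second cause: a perfectly informative representation also removes it, if it is spread over too many directions.

The results are asymptotic, and we make no numerical claim for pools of a hundred datasets. Anisotropic features, empirical standardization of the features, and the range $p=O(\log n)$ remain open.

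## A Proofs of the statements in Section 4.1

### A.1 Notation and preliminary remarks

Integrals, volumes and $L^r$ norms refer to the uniform probability measure. Put
$$L=\log n,\qquad\theta=\sqrt{L/p}\to0,\qquad J=\Big\lceil L/\sqrt{\log(1/\theta)}+\sqrt L\Big\rceil=o(L).$$
Positive constants $c,C$ depend only on $\gamma$ and may change from line to line.

A quantity is *negligible* if it is $n^{-\omega(1)}$, and a set is negligible if its volume is. Note that $C^J=n^{o(1)}$ and that $(C\theta)^{J/2}$ is negligible. We write $X\prec Y$ if $X\le n^{o(1)}Y+n^{-\omega(1)}$.

We make polynomially many estimates, all uniform, on functions of $L^2$ norm $n^{O(1)}$. Hence negligible sets, events and additive errors can be discarded. Pointwise estimates are understood in this sense.

We use three published inequalities.

**(H)** [18] A spherical harmonic $\psi$ of degree $j$ satisfies $\|\psi\|_r\le(r-1)^{j/2}\|\psi\|_2$ for $r\ge2$.

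**(R)** [19] For $r\ge2$, a Hilbert-valued martingale with $X_0=0$ satisfies
$$\mathbb E\max_i\|X_i\|^r\le C_r\,\mathbb E\Big[\Big(\sum_i\mathbb E_{i-1}\|\Delta X_i\|^2\Big)^{r/2}+\sum_i\|\Delta X_i\|^r\Big].$$

**(F)** [20] A real martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.

By Minkowski's inequality, (H) extends to Hilbert-valued harmonics. Taking $r=L/J$ and using Markov's inequality gives, outside a negligible set,
$$\|F(y)\|\prec\|F\|_2\quad\text{for every polynomial $F$ of degree at most }J.\tag{3}$$

Let $\Pi_j$ be the projection onto harmonics of degree $j$, and $d_j$ its rank. Its kernel is $d_jP_j$. For $j\le2J$ we have $(p/2)^j/j!\le d_j\le(2p)^j/j!$. Therefore
$$\omega_j:=\theta^j\sqrt{d_j}=n^{\pm o(1)}\qquad(j\le 2J).\tag{4}$$

Measure distance by $w(x,y)=\operatorname{vol}\{z:\langle x,z\rangle\ge\langle x,y\rangle\}$, which increases with the angle. Define
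$$K_ug(x)=\int\mathbf 1[w(x,y)\le u]\,g(y)\,dy ,$$
and write $u\lambda_j(u)$ for the eigenvalue of $K_u$ in degree $j$. An *averaging operator* is $K_u/u$ or $(K_v-K_u)/(v-u)$, with radii $u,v$ in $I=[1/k,\,2k^{-1/100}]$.

We use the seminorms
$$\|g\|_*^2=\sum_{j=0}^J\theta^j\|\Pi_jg\|_2^2,\qquad
\|g\|_{[q]}^2=\sum_{j=1}^J\lambda_j(q)\|\Pi_jg\|_2^2 .$$
Let $\mathcal F$ be the set of sums $\psi=\sum_{j=1}^J\psi_j$, where $\psi_j$ is harmonic of degree $j$ and $\|\psi_j\|_2\le(2\theta)^{j/2}$. Write $\psi^*=\sum_j|\psi_j|$.

### A.2 Preliminary lemmas

**Lemma 4 (Cap eigenvalues).** *Uniformly in $u\in I$ and $1\le j\le J$,*
$$\lambda_j(u)=\Big((1+o(1))\sqrt{2\log(1/u)/p}\Big)^j,\qquad-o(1)\le\frac{u\lambda_j'(u)}{\lambda_j(u)}\le0 .$$
*The eigenvalues of an averaging operator lie in $[0,(2\theta)^j]$ for $j\le J$, and have modulus at most $(C\theta)^J$ for $j>J$.*

*Proof.* Let $z_u$ be the cosine of the radius of a cap of volume $u$. An inner product has density proportional to $(1-z^2)^{(p-3)/2}$, so $z_u\sim\sqrt{2\log(1/u)/p}\asymp\theta$. Beyond $z_u$, the log-density has slope at most $-(p-3)z_u$. Hence both $\lambda_1(u)-z_u\ge0$ and $u|z_u'|$ are at most $1/((p-3)z_u)=O(\theta/L)$.

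The Funk–Hecke formula gives $u\lambda_j(u)=\int_0^uP_j(z_v)\,dv$. Integrating the Gegenbauer differential equation gives $\lambda_j=\lambda_1\widetilde P_{j-1}(z_u)$, where $\widetilde P$ refers to dimension $p+2$.

The zeros of $\widetilde P_{j-1}$ are symmetric about the origin. They have modulus at most $2\sqrt{j/p}=o(\theta)$, because the entries of its Jacobi matrix are at most $\sqrt{j/p}$. Factoring over the zeros proves the first claim. It also shows that the logarithmic derivative of $\widetilde P_{j-1}$ at $z_u$ lies in $[0,2j/z_u]$. Together with $u\lambda_1'/\lambda_1=z_u/\lambda_1-1$, this proves the second claim.

The eigenvalues of $(K_v-K_u)/(v-u)$ are averages of $P_j(z_u)=(u\lambda_j)'$, which is $(1+o(1))\lambda_j$ for $j\le J$. Finally, Laplace's formula reads $P_j(z)=\mathbb E(z+i\sqrt{1-z^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The base has modulus at most one, and $\|\xi\|_J\le C\sqrt{J/p}$. Thus
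$$|P_j(z)|\le(C\theta)^J\qquad(j\ge J,\ |z|=O(\theta)),\tag{5}$$
and likewise for $\widetilde P_j$. ∎

For mean-zero $g$, it follows that $\|g\|_*$ and $\|g\|_{[q]}$ agree up to a factor $n^{o(1)}$. Moreover $\psi=\sum_{j=1}^J\lambda_j(q)\Pi_jg/\|g\|_{[q]}$ lies in $\mathcal F$, and
$$K_qg=q\|g\|_{[q]}\,\psi,\qquad|\bar Kg|\le2\|g\|_{[q]}\,\psi^*\tag{6}$$
for each averaging operator $\bar K$ with radii at least $q$.

**Lemma 5 (Products).** *Let $\|g\|_2\le n^{O(1)}$.*

*(a) $\|g\|_*\prec\|g\|_1$.*

*(b) $\|g\psi\|_*\prec\|g\|_*$ for $\psi\in\mathcal F$.*

*(c) If $\chi$ is the kernel of an averaging operator $\bar K$, then $|\bar Kg(s)|\le\|g\,\chi(\cdot,s)\|_*\prec\|g\|_*$ for $s$ outside a negligible set.*

*Proof.* We have $\|g\|_*=\sup\int g\varphi$, over $\varphi=\sum_{i\le J}\varphi_i$ with $\sum_i\theta^{-i}\|\varphi_i\|_2^2\le1$. So (a) follows from (3).

By (H), $\varphi_i\psi_j$ has $L^2$ norm at most $(6\theta)^{(i+j)/2}$, and its degree is at most $i+j$. Hence $|\int g\varphi_i\psi_j|\le6^J(\|g\|_*+\theta^{J/2}\|g\|_2)$. Summing over $i,j$ proves (b).

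For (c), regard $s\mapsto g\,\chi(\cdot,s)$ as a Hilbert-valued function. Let $\nu_j$ be the eigenvalues of $\bar K$. The degree-$j$ part of this function has squared $L^2$ norm
$$\nu_j^2\sum_{i\le J}\theta^i\iint g(y)g(y')\,d_id_j\,(P_iP_j)(\langle y,y'\rangle)\,dy\,dy' .$$
By Parseval, the degrees $j>J$ contribute at most $(C\theta)^{2J}\|g\|_2^2\sum_{i\le J}\theta^id_i$. This is negligible by (4).

For $j\le J$ we have $\nu_j^2\le\theta^j$. The positive semidefinite kernel $\theta^{i+j}d_id_jP_iP_j$ has no components above degree $2J$. By Funk–Hecke, Hölder and (H), its eigenvalue in degree $l\le2J$ is at most
$$3^J\omega_i\omega_j\,d_l^{-1/2}\le n^{o(1)}\theta^l .$$
So the part of degree at most $J$ has $L^2$ norm $\prec\|g\|_*$. Now apply (3). ∎

### A.3 Exploring the pool

Fix the start, and replace the other points by a Poisson process of intensity $n$. We prove our claims for this model with failure probability $O(n^{-7})$. Conditioning on $n-1$ points costs a factor $O(\sqrt n)$, and a union bound over the starts costs a factor $n$.

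Let $\varepsilon=n^{-10}$. Steps are indexed by the decreasing thresholds $q=1-\varepsilon,1-2\varepsilon,\dots$, down to $1/k$. From now on all radii lie on this grid. Let $D(y)$ be the current $w$-distance from $y$ to the selected set. Starting from $E_1=\emptyset$, step $q$ explores
$$A_q=\{y\notin E_{q+\varepsilon}:D(y)>q\},\qquad E_q=E_{q+\varepsilon}\cup A_q,$$
and selects the pool points in $A_q$. If no step finds two points, this is exactly FAFI.

Write
$$\Lambda_q=n\mathbf 1_{E_q},\qquad t_q=\int\Lambda_q,\qquad B_q=\Lambda_q-t_q,$$
and let $\Delta$ denote the change during a step. These quantities are known before the pool in $A_q$ is revealed.

On $A_q$ we have $q<D\le q+\varepsilon$. So $\Delta t_q\le n^{-8}$ while at most $n$ points are selected. At a total variation cost of $O(n^{-7})$, we may therefore let step $q$ select one uniform point of $A_q$ with probability $\Delta t_q$, and nothing otherwise. We halt if $n$ points are selected. By (F), this has negligible probability while $t_q\le3kL$.

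Let $N$ be the counting measure of the selections after the start, minus $\Lambda$. It is a martingale.

**The stopped martingales.** Fix a *target* $q\le k^{-1/100}$. Call a location $y$ *active* at step $u\ge q$ if $y\notin E_u$ and $K_q\Lambda_u(y)\le20L$.

For $v\in\{q,q+\varepsilon\}$, let $W^v(y)$ start as the indicator that $y$ is farther than $v$ from the start. At each step $u$ at which $y$ is active, multiply it by
$$\frac{1-\mathbf 1[\text{step $u$ selects a point within $v$ of }y]}{1-K_v\Delta\Lambda_u(y)} .$$
Both processes are martingales. Let $\Lambda^y$ be the value of $\Lambda$ at the latest active step of $y$, or zero if there is none. Put $K'=(K_{q+\varepsilon}-K_q)/\varepsilon$ and
$$W=W^q,\qquad Z=\frac{W-W^{q+\varepsilon}}{\varepsilon},\qquad V=\frac{W\,\mathbf 1[W^{q+\varepsilon}=0]}{\varepsilon},\qquad Y(y)=W(y)\,K'\Lambda^y(y).$$

One step changes $K_v\Lambda$ by at most $n^{-8}$. We suppress the resulting relative errors $O(n^{-7})$, which are absorbed by the error terms below. Where $W$ is positive, it equals $\exp(K_q\Lambda^y)\le n^{20}$. Where $W^{q+\varepsilon}$ is positive, it equals $W+\varepsilon Y$. Hence
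$$Z=V-Y+O(n^{-7})(V+Y).\tag{7}$$

A location in $A_u$ has no earlier selection within distance $u$. So from step $u$ on,
$$W=\exp\min(K_q\Lambda_u,20L)\quad\text{on }A_u.\tag{8}$$

A location outside $E_q$ has a selection within distance $q$. Put $G_q=\{K_q\Lambda_q\le20L\}$. After step $q$ we therefore have
$$W=0\ \text{ on }G_q\setminus E_q,\qquad V\mathbf 1_{G_q}=V_q:=\varepsilon^{-1}e^{K_q\Lambda_q}\mathbf 1_{A_q\cap G_q}.\tag{9}$$

The probabilistic statements below hold outside an event of negligible probability, for all targets at once.

**Lemma 6 (Martingale bounds).** *At every step $u\ge q$ with $t_u\le3L/q$,*
$$\|W-1\|_*\prec q^{1/2},\qquad\|K_qN\|_*\prec q^{1/2},\qquad\|Z\|_*\prec q^{-1/2},\qquad\|V\|_1\prec q^{-1}.$$

*Proof.* Stop if $\|W\|_1>2$ or $|\int Z|>1/q$. Lemma 5 gives $K'\Lambda_u\prec t_u$. So before stopping, $\|Y\|_1\prec1/q$, and then $\|V\|_1,\|Z\|_1\prec1/q$ by (7).

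Let $g^v$ be $W^v/(1-K_v\Delta\Lambda_u)$, restricted to the active set. The increment of $W^v$ is the centered version of $-g^v\mathbf 1[w(\cdot,s)\le v]$, where $s$ is the selected point. This term is zero if there is no selection. We have $\|g^v\|_1\le C$ and $\|g^q-g^{q+\varepsilon}\|_1/\varepsilon\prec1/q$.

The point $s$ is drawn with density at most $n$, so it falls in a given negligible set with negligible probability. By Lemma 5(a,c), for each fixed $r$ the conditional $r$th moment of $\|\Delta W\|_*$ is $\prec q^r\Delta t_u$. The same holds for $K_q\Delta N$, with $1$ in place of $g^v$.

The increment of $-Z$ is the centered version of
$$\frac{g^q-g^{q+\varepsilon}}{\varepsilon}\,\mathbf 1[w(\cdot,s)\le q]-g^{q+\varepsilon}\,\frac{\mathbf 1[q<w(\cdot,s)\le q+\varepsilon]}{\varepsilon}.$$
Its conditional $r$th moment is thus $\prec\Delta t_u$.

Initially $\|W-1\|_*\prec q$ and $\|Z\|_*\prec1$. Apply (R) with arbitrarily large fixed $r$. The resulting bounds also show that the stopping rule is not triggered. ∎

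By Lemma 5(b) and (H), $\int W\psi_j^4\le(6\theta)^{2j}+n^{-c}$. Minkowski's inequality gives
$$\sup_{\psi\in\mathcal F}\|\psi^*\|_{L^4(W)}\le\sup_{\psi\in\mathcal F}\sum_j\|\psi_j\|_{L^4(W)}=o(1).\tag{10}$$

Put $b_q=\|B_q\|_{[q]}$ and $\tau_q=\log(nq)/q\asymp L/q$. Convexity and Lemma 4 give the energy inequality
$$b_q^2-b_{q+\varepsilon}^2\le\frac2q\int\Delta\Lambda_q\,K_qB_q+o(\varepsilon/q)\,b_{q+\varepsilon}^2 .\tag{11}$$

**Lemma 7 (Number of selections).** *Every target satisfies $t_q\le3L/q$. For $q\le k^{-1/50}$, we have $t_q=(1+o(1))\tau_q$ and $b_q=o(\tau_q)$.*

*Proof.* Take $u\ge q$ with $t_u\le3L/q$. Define $h$ on $E_u$ by $h=K_q\Lambda_v$ on $A_v$. By (8) and $\|W\|_1\le2$, the set $\{h>20L\}$ has volume $O(n^{-20})$. Also $h\le n$. Symmetry of $K_q$, followed by Jensen's inequality in (8), gives
$$q\big(t_u^2+\|B_u\|_{[q]}^2\big)=\int\Lambda_uK_q\Lambda_u\le2n\int_{E_u}h\le2t_u\log(4n/t_u)+o(1).$$
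So $t_u\le2.1L/q$, and $t_u$ never reaches $3L/q$. It also follows that $b_q\le C\tau_q$. Moreover $A_q\setminus G_q$ has volume $O(n^{-20})$, so it contributes only $O(n^{-17})$ to (11).

Fix a small $\eta>0$. By (6) and (10), the set $\{K_qB_q>\eta L\}$ has $W$-mass $o(1)$. Then (9) gives $\frac12\le2(t_q/n)e^{qt_q+\eta L}$. Since $\eta$ is arbitrary, $t_q\ge(1-o(1))\tau_q$.

By (9) and Lemma 6, the part of $A_u\cap G_u$ where $K_u\Lambda_u>\log(nu)+\eta L$ has $\Delta\Lambda_u$-mass $\prec\varepsilon u^{-2}n^{-\eta}$. Add $\Delta(t_u^2)\le2t_u\Delta t_u$ to (11), and sum over $q\le u\le k^{-1/100}$. For $q\le k^{-1/50}$ this yields
$$t_q^2+b_q^2\le2\sum_u\tau_u\Delta t_u+o(\tau_q^2).$$
Now $\tau_u\le(1+o(1))\min(t_u,\tau_q)$, and $2\int_0^t\min(s,\tau)\,ds=t^2-(t-\tau)_+^2$. Therefore $b_q^2+(t_q-\tau_q)_+^2=o(\tau_q^2)$. ∎

The next lemma improves this $o(1)$ control to a power of $n$.

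**Lemma 8 (The next point is nearly uniform).** *For $q\le k^{-1/20}$, $\|\Delta B_q\|_*\prec n^{-c}\Delta t_q$.*

*Proof.* For $q\le k^{-1/50}$ define
$$b_q^*=\max_{q\le u\le k^{-1/50}}b_u,\qquad\delta_q=b_q^*/\tau_q=o(1),\qquad e_q=\frac1{\tau_q}\sup_{\psi\in\mathcal F}\Big|\int V_q\psi\Big| .$$
Abbreviate $\tau=\tau_q$ and $\delta=\delta_q$. The martingales are evaluated after step $q$. The letter $\Phi$ denotes a sum of boundedly many functions $\psi^*$ with $\psi\in\mathcal F$.

*Step 1: moments of $V$.* By (6), $Y\le WK'\Lambda_q\le C\tau W(1+\Phi)$. By (7) and Lemmas 5(b) and 6,
$$\int V\psi_j^2\le C\tau\|\psi_j\|_{L^4(W)}^2+n^{-c}\tau .$$
So (10) gives
$$\int V\le C\tau,\qquad\int V\Phi^2=o(\tau).\tag{12}$$
In particular $e_q=o(1)$.

*Step 2: a regular set.* Let $2q\le k^{-1/50}$. Let $\Omega$ be the set where $|\bar KB_q|$ and $|\bar KB_{2q}|$ are at most $\tau/10$, for all averaging operators $\bar K$ with radii in $[q,2q]$. By (6), $\mathbf 1_{\Omega^c}\le C\delta\Phi$.

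Recall that $t_{2q}\sim\tau/2$, and that $\Lambda_{2q}\le\Lambda_u\le\Lambda_q$ for $q\le u\le2q$. For these $u$ and $\bar K$, on $\Omega$ we have
$$\tau/3\le\bar K\Lambda_u\le2\tau,\qquad K_q\Lambda_{2q}\le0.7\log(nq).$$
Thus $\Omega\subset G_u$, and
$$\int_{\Omega\cap E_{2q}}W\le2(t_{2q}/n)(nq)^{0.7}\le n^{-c}.$$
So $\Omega\setminus E_{2q}$ has $W$-mass $1-o(1)$, and $Y\ge\tau W/3$ there. With (7) and (12), this gives
$$\int V_q\ge\tau/4 .\tag{13}$$

*Step 3: a recursion for $e_q$.* Let $\psi\in\mathcal F$, and let $\approx$ denote equality up to $o(\delta\tau)+n^{-c}\tau$. We use (7), Lemma 6 and the bound $|\int W\psi|\le n^{-c}$. We discard $\Omega^c$ and $\Omega\cap E_{2q}$ by (10), (12) and Hölder's inequality. This gives
$$\int V_q\psi\approx\int V\psi\approx\int W\psi\,(K'\Lambda^y-t_q)\approx\int_{\Omega\setminus E_{2q}}W\psi\,(K'\Lambda^y-t_q).$$
By (8) and (9), the last integral is, to the same accuracy,
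$$\sum_{q\le u<2q}\varepsilon\int_\Omega V_u\psi\;e^{-(K_u-K_q)\Lambda_u}\,(K'\Lambda_u-t_q).$$

Replace $\Lambda_u$ by the constant $t_u$ in the last two factors. By (6), Step 2 and the mean value theorem, their product changes on $\Omega$ by at most $C\delta\tau\Phi\,e^{-(u-q)\tau/4}$. Since $\sum_u\varepsilon e^{-(u-q)\tau/4}\le C/\tau$, estimate (12) for the target $u$ bounds the total change by $o(\delta\tau)$. The same estimate lets us restore $\Omega^c$. Hence
$$\int V_q\psi\approx-\sum_{q\le u<2q}\varepsilon\,e^{-(u-q)t_u}(t_q-t_u)\int V_u\psi .$$

Lemma 7 gives $0\le t_q-t_u\le o(\tau)+C\tau(u-q)/q$. So the coefficients sum to $o(1)$, and
$$e_q\le o(1)\Big(\delta_q+\max_{q\le u\le2q}e_u\Big)+n^{-c}.$$
We have $\delta_u\le(u/q)\delta_q$ for $u\ge q$. For $q\le k^{-1/30}$, we can iterate $\lfloor\frac1{80}\log_2k\rfloor$ times to obtain
$$e_q\le o(\delta_q)+n^{-c}.\tag{14}$$

*Step 4: energy.* Put $X=K_qB_q$. By (9), the uniform measure on $A_q\cap G_q$ is proportional to $e^{-X}V_q$. Reweighting by $e^{-X}$ can only decrease the mean of $X$. By (6) and (13), that mean is therefore at most $4qb_qe_q$.

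Substituting this and (14) into (11) gives
$$\Delta(b_q^{*2})\le o(1)\Big(\frac\varepsilon q+\frac{\Delta t_q}{t_q}\Big)b_q^{*2}+n^{-c}\tau_q\Delta t_q+O(n^{-17}).$$
The terms in parentheses sum to $O(L)$. Gronwall's inequality, started at the threshold $k^{-1/30}$, gives $b_q^{*2}\prec k^{1/15}+n^{-c}\tau_q^2$. Thus $\delta_q+e_q\le n^{-c}$ for $q\le k^{-1/20}$.

Lemma 5(c) now gives $|X|\le n^{-c}$. By (9), $\Delta\Lambda_q$ is a constant multiple of $V_q$, up to a relative error $O(n^{-c})$. The part of $V_q$ with mean zero has $\|\cdot\|_*$-norm at most $\tau e_q$. The claim follows from (13) and Lemma 5(a). ∎

### A.4 The linear equation

Write $B(t)$ and $N(t)$ for the values after the last step $q$ with $t_q\le t$, and call this $q$ the current threshold. Call $t\le2k$ *late* if $q\le k^{-1/10}$. All other times $t\le2k$ are $O(Lk^{1/10})$. For a function $F$ of time, put
$$\bar F(t)=\int_0^tqe^{-q(t-s)}F(s)\,ds .$$

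**Lemma 9 (Comparison).** *Let $x\ge0$ be bounded on $[0,2k]$, with $x\le k^{1/5}$ at times that are not late. Suppose that at late times*
$$x(t)\le(1-\lambda(t))\,\bar x(t)+(\lambda(t)+1/L)\,Ht^{1/4},\qquad0\le\lambda(t)\le1 .$$
*Then $x(t)\le k^{1/5}+5Ht^{1/4}$.*

*Proof.* Let $z\ge0$ be least with $x(t)\le k^{1/5}+zt^{1/4}$ for all $t$. By concavity and $cL\le qt\le L$, the barred average of $s^{1/4}$ is at most $(1-\frac1{5L})t^{1/4}$. So at late times
$$(x(t)-k^{1/5})\,t^{-1/4}\le z-(\lambda(t)+1/L)(z/5-H).$$
If $z>5H$, this contradicts the minimality of $z$. ∎

**Lemma 10 (Linear response).** *At late times, in degrees $1,\dots,J$,*
$$B(t)=\bar B(t)-q^{-1}K_q\big(\bar B(t)+\bar N(t)\big)+\varrho(t),\qquad\|\varrho(t)\|_*\le n^{-c}(kt)^{1/4}.\tag{15}$$

*Proof.* Take the current threshold $q$ as the target, and let $m=\max_{u\ge q}\|B_u\|_*$. Lemmas 5(a) and 8 give $qm\le n^{-c}$. By Lemma 5(c), $|K_qB_u|\prec qm$ for all $u\ge q$. So the cutoff $20L$ affects only a negligible set.

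Put $\mu_u=(e^{qt_u}-1)/(nq)$. By (8), $\int_{E_u}W=(1+O(n^{-c}))\mu_u$. Then (9) and Lemma 6 give $\mu_q=1+O(n^{-c})$.

Expand $e^{K_qB_v}$ in (8). In the norm $\|\cdot\|_*$,
$$W\mathbf 1_{E_u}=\frac1n\sum_{v\ge u}e^{qt_v}\big(\Delta t_v+\Delta B_v+\Delta t_vK_qB_v\big)+O(n^{-c}qm+n^{-6}).\tag{16}$$
Here the quadratic remainder is bounded by Lemma 5(a). The products $\Delta B_v\cdot K_qB_v$ are bounded by (6) and Lemmas 5(b) and 8. For the steps $v>k^{-1/20}$ we use $\|\Delta B_v\|_*\prec\Delta t_v$ instead; their total weight $n^{-1}\sum e^{qt_v}\Delta t_v$ is at most $n^{-c}$.

In particular, $\|W\mathbf 1_{E_u}-\mu_u\|_*\le n^{-c}$. So the function $g^q$ in the proof of Lemma 6 satisfies $\|g^q-(1-\mu_u)\|_*\le n^{-c}$. This condition is predictable. Stop if it fails, and apply Lemma 5(c) and (R) to $g^q-(1-\mu_u)$, as in Lemma 6. After step $q$ we obtain
$$W-1=-\sum_{u\ge q}(1-\mu_u)K_q\Delta N_u+O(n^{-c}q^{1/2}).\tag{17}$$

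In positive degrees, summation by parts turns the main terms of (16), at $u=q$, and of (17) into
$$\frac{e^{qt}}n\Big(B-\bar B+q^{-1}K_q\bar B\Big)\qquad\text{and}\qquad-(1-\mu_q)K_qN-\frac{e^{qt}}n\,q^{-1}K_q\bar N .$$
Equate the two expressions for $W$, and divide by $e^{qt}/n\sim q$. This gives the equation in (15), with $\|\varrho\|_*\le n^{-c}(m+\sqrt t)$.

It remains to bound $m$. The operator $1-q^{-1}K_q$ is a contraction, and $\|q^{-1}K_q\bar N\|_*\prec\sqrt t$ by Lemma 6. Let $z\ge0$ be least with $\|B(t)\|_*\le k^{1/5}+zt^{1/4}$ on $[0,2k]$. Lemma 9, with $\lambda=0$, gives $z\le n^{o(1)}k^{1/4}+5Ln^{-c}z$. Hence $z\prec k^{1/4}$, which proves the bound on $\varrho$. ∎

### A.5 Proof of Theorem 1

With probability $1-o(1)$, all inner products between distinct pool points are $O(\theta)$. Then (5) gives $Q_j=1+o(1)$, uniformly in $j>J$.

Let $1\le j\le J$, and write $\|g\|=\|\Pi_jg\|_2/\sqrt{d_j}$. Point masses have norm one, and the counting measure of $\mathcal S_k$ has squared norm $kQ_j$. By (4), $\|g\|\prec\|g\|_*$. Put
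$$\zeta=\log(n/k)\,\lambda_j\Big(\frac{\log(n/k)}k\Big),\qquad t_0=k^{1/6},\qquad U(t)=\int_{(t_0,t]}(s/t)^\zeta\,dN(s),$$
with $U=0$ before $t_0$.

*Step 1: the size of $U$.* We claim that, uniformly for $t_0\le t\le2k$,
$$\|U(t)\|^2=\int_{t_0}^t(s/t)^{2\zeta}ds+o(t).\tag{18}$$
It suffices to treat integer $t$, since $\zeta\le L$ and a unit time interval contains $n^{o(1)}$ selections. For such $t$, stop the martingale sum defining $U(t)$ if its norm exceeds $2\sqrt t$, or if the predictable bound of Lemma 8 fails.

Expand its squared norm. By (F), the squared increments sum to the integral in (18), up to $o(t)$. The cross terms form a martingale with increments $O(\sqrt t)$. At step $u$, its conditional variance is at most $4\int\psi^2\Delta\Lambda_u$. Here $\psi(s)$ is the inner product of the current partial sum with the point mass at $s$. It is a harmonic of degree $j$ with $\|\psi\|_2^2\le4t/d_j$.

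If $\theta^j\ge1/L$, then Lemma 8 and (H) give
$$\int\psi^2\Delta\Lambda_u\le(1+3^j\theta^{-j}n^{-c})\|\psi\|_2^2\,\Delta t_u\le 8t\,\Delta t_u/p .$$
If $\theta^j<1/L$, use (H) with $r=L/(j\sqrt\theta)$. Outside a set of volume $e^{-rj/2}$, which is negligible,
$$\psi^2\le(er)^j\,4t/d_j\le4t\,(2e\theta^{3/2})^j=o(t/L).$$
In both cases the total conditional variance is $o(t^2/L)$. By (F), the cross terms sum to $o(t)$, except with negligible probability. So the norm never reaches $2\sqrt t$, and (18) holds.

*Step 2: comparison with FAFI.* Let
$$B^\circ(t)=U(t)-N(t)+N(t\wedge t_0)=-\zeta\int_0^tU(s)\,\frac{ds}s,\qquad F=B-B^\circ .$$
Then $B^\circ-\bar B^\circ=\int_0^te^{-q(t-s)}dB^\circ(s)$. Subtract this from (15). In degree $j$, with $\lambda=\lambda_j(q)$,
$$F(t)=(1-\lambda)\bar F(t)+\lambda\int_0^tqe^{-q(t-s)}\Big[\Big(\frac{\zeta}{qs\lambda}-1\Big)U(s)-N(s\wedge t_0)\Big]ds+\varrho(t).$$

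By Lemmas 4 and 7,
$$\frac\zeta{qs\lambda}=(1+o(1))\,(k/t)^{o(1)}\,\frac ts .$$
Also $\|U(s)\|\le2\sqrt s$, $\|N(s\wedge t_0)\|\le3t_0$ and $qt\to\infty$. The integral therefore has norm $o((kt)^{1/4})$.

At times that are not late, $\|F\|=\|B\|\le t\le k^{1/5}$. So Lemma 9 applies to $\|F\|$ with $H=o(k^{1/4})$. It gives $\|F(t)\|=o(\sqrt k)$ on $[0,2k]$.

*Step 3: conclusion.* By (F), the $k$th point is selected at a time $t=(1+o(1))k$. Apart from the start, the degree-$j$ part of the counting measure is that of
$$B+N=U+F+N(t_0).$$
Hence (18) gives $Q_j=1/(1+2\zeta)+o(1)$, uniformly in $j\le J$. Since $\zeta\ge0$, the uniform upper bound follows. For fixed $j$, Lemma 4 gives $\zeta=(1+o(1))c_j$. ∎

### A.6 Proof of Theorem 2

The rank $r_x(m)$ is one plus the number of models that beat $m$ on $x$. For centered jointly Gaussian variables with correlation $\rho$, the indicators of positivity have covariance $(2\pi)^{-1}\arcsin\rho$.

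Consider the score differences between $m$ and its rivals on two distinct datasets. They have correlation $\rho$ for the same rival, and $\rho/2$ for different rivals. Summing over pairs of rivals, with $v=(M^2-1)/12$, gives
$$\operatorname{Cov}(r_x(m),r_y(m))=v\big[\Gamma(\langle x,y\rangle)+(1-\Gamma(1))\mathbf 1[x=y]\big].\tag{19}$$
All ranks have the same mean. So $\operatorname{Err}(\mathcal S)$ is the squared distance, in the norm of the kernel (19), between the empirical measures of $\mathcal S$ and $\mathcal D$.

The variance formula for sampling without replacement gives
$$\operatorname{Err}_{\rm rand}=\frac vk\Big(1-\frac kn\Big)\Big(1-\operatorname*{avg}_{x\ne y}\Gamma(\langle x,y\rangle)\Big).$$
All these inner products are $o(1)$, which proves the first claim.

For FAFI, expand $z^l=\sum_{j\le l}\beta_{lj}P_j(z)$. The coefficients are nonnegative and sum to one. For fixed $l$, $\beta_{ll}\to1$ as $p\to\infty$.

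Remove the degree-zero part of the kernel, which does not change the distance. The empirical measure of $\mathcal D$ then has expected squared norm at most $v/n=o(1/k)$, so it can be dropped with probability $1-o(1)$. For the empirical measure of $\mathcal S_k$, the squared norm multiplied by $k/v$ is
$$1-\Gamma(1)+\sum_{l\ge1}\Gamma_l\sum_{j=1}^l\beta_{lj}Q_j=1-\Gamma(1)+\sum_{l\ge1}\frac{\Gamma_l}{1+2c_l}+o(1).$$
Here the uniform bound in Theorem 1 controls the tail of the series. Dividing by $1-\Gamma_0$ proves the second claim. ∎

### A.7 Proof of Proposition 3

The covering radius of $\mathcal S_k$, measured by $w$, is within $\varepsilon$ of the threshold $q$ at which the next point is selected. At that step $t_q\sim k$. Lemma 7 then gives $q\sim\log(n/k)/k$.

Now take a random subset of size $k'=\lceil3k/\gamma\rceil$. Any other given dataset is farther than $2L/k'$ from it with probability $(1-2L/k')^{k'}\le n^{-2}$. By a union bound, with probability at least $1-1/n$ its covering radius is at most
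$$2L/k'\le\tfrac23\log(n/k)/k .$$
∎
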